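\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{url,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\mc{\mathcal}

\title{Convergence Times for Generalized Opinion Dynamics\\ from a Backward Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the convergence-time theorem of Chatterjee, Sarwate and Vishwanath for scalar Hegselmann-Krause (HK) dynamics with distance-dependent weights. Fix a confidence radius and a non-increasing weight function that equals $1$ near zero and is positive at that radius. Then $n$ agents stop moving within $O(n^2)$ steps if their initial spread is bounded, and within $O(n^3)$ steps whatever the spread. Some initial conditions of bounded spread need $\Omega(n)$ steps. Both upper bounds come from one observation: an agent found very close to the minimum opinion of two steps earlier has already stopped for good. The proof needs no order preservation, no case analysis and no count of mergers, and it dispenses with one hypothesis of the original theorem.
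\end{abstract}

\section{Introduction}

Many models of social and engineered networks let each agent repeatedly average the states of the agents near it. When nearness is itself determined by the states, the network changes as the agents move, and even the time needed to reach an equilibrium can be hard to estimate. A standard example is the Hegselmann-Krause (HK) model~\cite{HK02}. Opinions are real numbers, and in each step every agent adopts the mean of the opinions within distance $\gamma$ of its own.

Chatterjee, Sarwate and Vishwanath~\cite{CSV14} generalized this model by discounting the pull of a neighbor at distance $x$ by a non-increasing factor $f(x)$. They assume that $f=1$ near zero, that $f(\gamma)>0$, and that $xf(x)$ is non-decreasing on $[0,\gamma]$, and they treat the initial spread of the opinions as a constant. Their main result~\cite[Theorem 2.3]{CSV14} is that, with $n$ agents, the minimum opinion converges in $O(n^2)$ steps, the whole system converges in $O(n^3)$ steps, and the worst case takes $\Omega(n)$ steps. Their proof first shows, by a computation that uses the third assumption, that agents never overtake one another. It then follows the lowest agent through three cases, one of which splits again, and restarts each time a cluster settles. For the lower bound it refers to the unweighted model.

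In this paper we prove all three statements from first principles. Rather than follow the lowest agent forward and ask what can happen to it, we take any agent that is still low after two steps and ask what must have happened. An average of non-negative numbers, with weights bounded below, is small only if all the numbers are small. So the neighbors of this agent were low one step earlier, and their neighbors were low one step before that. This forces all of its neighbors to have computed the same average, which means that the agent has stopped. The argument does not use the third assumption, and it yields a cubic bound that is uniform in the initial spread.

\subsection{Related Work}

For the original HK model, where $f\equiv 1$, Mart\'inez et al.~\cite{MBCF07} bounded the worst-case convergence time between $\Omega(n)$ and $O(n^5)$. Bhattacharyya et al.~\cite{BBCN13} and Mohajer and Touri~\cite{MT13} lowered the upper bound to $O(n^3)$, the latter by means of a non-monotone Lyapunov function. Wedin and Hegarty~\cite{WH15} raised the lower bound to $\Omega(n^2)$, and Ye and Goel~\cite{YG26} recently raised it to $\Omega(n^3)$. Both constructions have a spread that grows with $n$. For a related weighted model, Hendrickx~\cite{H08} determined when the order of opinions is preserved.

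The simplest earlier proof we know, and the closest to ours, is that of Bhattacharyya et al.~\cite[Section 3]{BBCN13}. Through three successive case distinctions they show that, within two steps, the leftmost unfrozen agent merges with another agent, freezes, or advances by $\gamma/(2n^2)$. They count the mergers separately. They also adapt these cases to a variant with perturbed neighborhoods, in which order is not preserved. Their argument uses the fact that agents with the same neighbors merge, which fails for general $f$.

We take from~\cite{BBCN13} the notion of a frozen agent and the aim of advancing by order $1/n^2$ in two steps. The collapse of an isolated narrow group under the weighted rule is used in~\cite{CSV14}. Bounding an average below by one of its terms is a standard device, which Blondel et al.~\cite{BHT09} and Su and Yu~\cite{SY16} apply to agents near the minimum in qualitative convergence proofs. For $f\equiv1$, our Lemma~\ref{lem:blocks} is essentially Proposition~2 of~\cite{BHT09}, and the three-cluster example in our lower bound is adapted from Section~II-A of that paper. Our contribution is the backward argument of Lemma~\ref{lem:back}, which replaces the ordering lemma, the cases and the bookkeeping. No cited result is used in our proofs.

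\section{Generalized HK dynamics}

\paragraph*{Notation.} The agents are $1,\ldots,n$, and $x_i(t)\in\mathbb{R}$ is the opinion of agent $i$ at time $t=0,1,2,\ldots$. We write $m(t)=\min_i x_i(t)$ and $M(t)=\max_i x_i(t)$, and call $D=M(0)-m(0)$ the \textit{initial spread}.

\medskip

Fix $\gamma>0$ and a non-increasing function $f:\mathbb{R}_+\to[0,1]$ with $f(0)=1$. The generalized HK dynamics of~\cite{CSV14} are
\begin{align}
\mc{N}_i(t) &= \{j: |x_j(t)-x_i(t)|\le\gamma\}, \nonumber\\
x_i(t+1) &= x_i(t)+\frac{1}{|\mc{N}_i(t)|}\sum_{j\in\mc{N}_i(t)} f\bigl(|x_j(t)-x_i(t)|\bigr)\,\bigl(x_j(t)-x_i(t)\bigr). \label{eq:update}
\end{align}
The members of $\mc{N}_i(t)$, among them $i$ itself, are the \textit{neighbors} of $i$. The \textit{convergence time} $T$ is the first time from which all opinions are constant, and $T_{\min}$ is the first time from which $m(t)$ is constant. Thus $T_{\min}\le T$.

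\subsection{Non-uniform weights and the time to converge}

Collecting terms in \eqref{eq:update} shows that each new opinion is a convex combination of the neighbors' opinions:
\begin{equation}
x_i(t+1)=\sum_{j\in\mc{N}_i(t)}p_{ij}(t)\,x_j(t),\qquad \sum_{j\in\mc{N}_i(t)}p_{ij}(t)=1,\qquad p_{ij}(t)\ge\alpha:=\frac{f(\gamma)}{n}.
\label{eq:convex}
\end{equation}
Indeed, each neighbor $j\ne i$ has a coefficient between $\alpha$ and $1/|\mc{N}_i(t)|$, which leaves at least $1/|\mc{N}_i(t)|\ge\alpha$ for $i$ itself.

Mark the opinions at time $t$ on the line and cut at every gap longer than $\gamma$. We call the resulting groups of agents the \textit{blocks} at time $t$.

\begin{lemma}
\label{lem:blocks}
From time $t$ on, each of these blocks stays in the interval that it spans at time $t$, and has no neighbors outside itself.
\end{lemma}

\begin{proof}
The intervals are more than $\gamma$ apart. As long as every block lies in its interval, each agent has neighbors only in its own block, so by \eqref{eq:convex} its next opinion lies in the same interval.
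\end{proof}

An agent is \textit{frozen} if all its neighbors share its opinion. Its block then spans a single point. By Lemma~\ref{lem:blocks}, it stays frozen at that point forever, and deleting it does not affect the other agents.

The assumptions of~\cite{CSV14} are as follows:
\begin{enumerate}
\item[(i)] $f=1$ on $[0,\epsilon]$ for some $\epsilon\in(0,\gamma)$;
\item[(ii)] $f(\gamma)>0$;
\item[(iii)] $xf(x)$ is non-decreasing on $[0,\gamma]$.
\end{enumerate}
We need only the first two.

\begin{theorem}
\label{thm:main}
Let $f$ satisfy (i) and (ii). For every $n$ and every initial condition, the dynamics \eqref{eq:update} satisfy
\begin{equation}
T_{\min}\;\le\; T\;\le\; 2\left\lceil\frac{n^2\,\min\{D,\,n\gamma\}}{\epsilon f(\gamma)^2}\right\rceil .
\label{eq:upper}
\end{equation}
Moreover, for every $n\ge3$ and every $D\in(\gamma,2\gamma]$ there is an initial condition of spread $D$ with
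\begin{equation}
T\;\ge\; T_{\min}\;\ge\;\frac{D-\gamma}{8\gamma}\,n .
\label{eq:lower}
\end{equation}
In particular, for fixed $f$ and $\gamma$, both times are $O(n^2)$ when the spread is bounded, $O(n^3)$ for arbitrary spread, and $\Omega(n)$ in the worst case.
\end{theorem}

This contains Theorem~2.3 of~\cite{CSV14}, where the constants in the upper bounds are likewise allowed to depend on $f$, $\gamma$ and $D$. The proof rests on the next lemma, which says that the region in which everyone is frozen advances at a steady rate. Put $\delta=\alpha^2\epsilon$.

\begin{lemma}
\label{lem:back}
Let $f$ satisfy (i) and (ii). If at time $t$ every agent with opinion less than $c$ is frozen, then at time $t+2$ every agent with opinion at most $c+\delta$ is frozen.
\end{lemma}

\begin{proof}
Delete the agents that are frozen at time $t$, keeping the same $\alpha$, and translate so that $c=0$. From time $t$ on, all opinions are then non-negative, so the sum for $x_i(t+1)$ in \eqref{eq:convex} is at least each of its terms, and likewise one step later. Let $\mc{A}=\{k: x_k(t)\in[0,\epsilon]\}$.

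Suppose that $x_i(t+2)\le\delta$, and let $j\in\mc{N}_i(t+1)$. Every $k\in\mc{N}_j(t)$ satisfies
\[
\alpha^2x_k(t)\;\le\;\alpha\, x_j(t+1)\;\le\; x_i(t+2)\;\le\;\alpha^2\epsilon .
\]
Hence $\mc{N}_j(t)\subseteq\mc{A}$. In particular $j\in\mc{A}$, so at time $t$ all of $\mc{A}$ is within $\epsilon$ of $j$, and $\mc{N}_j(t)=\mc{A}$. By (i), the update of $j$ is the plain average
\[
x_j(t+1)=\frac{1}{|\mc{A}|}\sum_{k\in\mc{A}}x_k(t).
\]
This value is the same for every $j\in\mc{N}_i(t+1)$, including $j=i$. So $i$ is frozen at time $t+1$, and therefore at time $t+2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{Upper bound.} At time $0$ no agent lies below $m(0)$. Applying Lemma~\ref{lem:back} $s\ge1$ times shows that at time $2s$ every agent with opinion at most $m(0)+s\delta$ is frozen. No opinion ever exceeds $M(0)$, so
\[
T\le 2\left\lceil \frac{D}{\delta}\right\rceil=2\left\lceil\frac{n^2D}{\epsilon f(\gamma)^2}\right\rceil
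\]
(trivially so if $D=0$). By Lemma~\ref{lem:blocks} we may apply this bound to each initial block separately. A block has at most $n$ agents and spread at most $\min\{D,n\gamma\}$, which gives \eqref{eq:upper}.

\textit{Lower bound.} Write $n=2k+r$ with $r\in\{1,2\}$ and $k\ge1$. Place $r$ agents at $0$ and $k$ agents at each of $\pm y(0)$, where $y(0)=D/2$. While $\gamma/2<y(t)\le\gamma$, each outer group sees the middle group but not the opposite one. By symmetry the middle group stays at $0$, and the outer groups move to $\pm y(t+1)$, where $y(t+1)>0$ and
\[
0\;<\;y(t)-y(t+1)\;=\;\frac{r}{k+r}\,f(y(t))\,y(t)\;\le\;\frac{4\gamma}{n}.
\]
Hence $y$ needs at least $(D-\gamma)n/(8\gamma)$ steps to fall from $D/2$ to $\gamma/2$ or below. The minimum $m(t)=-y(t)$ changes in each of these steps, which gives \eqref{eq:lower}.
\end{proof}

\subsection{More general weights}

The upper bound does not require the weights to be a function of distance, to be symmetric, or to stay fixed over time.

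\begin{corollary}
\label{cor:weights}
Let $0<a\le1$ and $0<\epsilon<\gamma$. In \eqref{eq:update}, replace $f(|x_j(t)-x_i(t)|)$ by arbitrary weights $w_{ij}(t)\in[a,1]$ that equal $1$ whenever $|x_j(t)-x_i(t)|\le\epsilon$. Then \eqref{eq:upper} holds with $a$ in place of $f(\gamma)$.
\end{corollary}

\begin{proof}
The proof of \eqref{eq:upper} uses two properties of the update. One is \eqref{eq:convex}, which now holds with $\alpha=a/n$. The other is that an agent whose neighbors all lie within $\epsilon$ of it moves to their plain average, which is still true.
\end{proof}

Without (iii), agents can overtake one another even in the setting of Theorem~\ref{thm:main}. Take $\gamma=10$, with $f=1$ on $[0,6]$ and $f=1/10$ beyond $6$. From the initial opinions $(0,1,6,11)$ we get $x_1(1)=7/3>9/4=x_2(1)$.

\section{Discussion}

We have derived both upper bounds of Chatterjee, Sarwate and Vishwanath from a single lemma, and checked their lower bound directly for the weighted model. Because Lemma~\ref{lem:back} applies to all low agents at once, it does not matter which agent is lowest, whether agents merge, or when a cluster breaks away. For the same reason, the quadratic bound at bounded spread holds at once for the whole system, a conclusion that takes a further argument in~\cite[Corollary 2.5]{CSV14}.

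Two restrictions in the theorem cannot simply be removed. The first is assumption (i). Two isolated agents at distance $d\in(0,\gamma]$ are at distance $(1-f(d))d$ one step later, so if $0<f<1$ on $(0,\gamma]$ they move forever. The second is the dependence of the quadratic bound on the spread. In the chain of Ye and Goel~\cite[Sections 3 and 5]{YG26}, where $f\equiv1$ and the spread is of order $n\gamma$, the leftmost agent keeps moving for $\Omega(n^3)$ steps. Their result also shows that the exponent $3$ is the best possible over the class of functions considered here. For bounded spread, Theorem~\ref{thm:main} leaves a gap between $n$ and $n^2$, which we do not close.

\begin{thebibliography}{10}

\bibitem{HK02}
R.~Hegselmann and U.~Krause, ``Opinion dynamics and bounded confidence: models, analysis, and simulation,'' \emph{Journal of Artificial Societies and Social Simulation}, vol.~5, no.~3, 2002.

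\bibitem{CSV14}
A.~Chatterjee, A.~D. Sarwate, and S.~Vishwanath, ``Generalized opinion dynamics from local optimization rules,'' arXiv:1409.7614, 2014.

\bibitem{MBCF07}
S.~Mart\'inez, F.~Bullo, J.~Cort\'es, and E.~Frazzoli, ``On synchronous robotic networks, Part II: Time complexity of rendezvous and deployment algorithms,'' \emph{IEEE Transactions on Automatic Control}, vol.~52, no.~12, pp.~2214--2226, 2007.

\bibitem{BBCN13}
A.~Bhattacharyya, M.~Braverman, B.~Chazelle, and H.~L. Nguyen, ``On the convergence of the Hegselmann-Krause system,'' in \emph{Proceedings of the 4th Conference on Innovations in Theoretical Computer Science}, 2013, pp.~61--66. arXiv:1211.1909.

\bibitem{MT13}
S.~Mohajer and B.~Touri, ``On convergence rate of scalar Hegselmann-Krause dynamics,'' in \emph{Proceedings of the American Control Conference}, 2013. arXiv:1211.4189.

\bibitem{WH15}
E.~Wedin and P.~Hegarty, ``A quadratic lower bound for the convergence rate in the one-dimensional Hegselmann-Krause bounded confidence dynamics,'' \emph{Discrete \& Computational Geometry}, 2015. arXiv:1406.0769.

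\bibitem{YG26}
Q.~Ye and A.~Goel, ``A Hegselmann-Krause chain with cubic freezing time,'' arXiv:2612.23998, 2026.

\bibitem{H08}
J.~M. Hendrickx, ``Order preservation in a generalized version of Krause's opinion dynamics model,'' \emph{Physica A}, vol.~387, no.~21, pp.~5255--5262, 2008.

\bibitem{BHT09}
V.~D. Blondel, J.~M. Hendrickx, and J.~N. Tsitsiklis, ``On Krause's multi-agent consensus model with state-dependent connectivity,'' \emph{IEEE Transactions on Automatic Control}, vol.~54, no.~11, pp.~2586--2597, 2009. Extended version: arXiv:0807.2028.

\bibitem{SY16}
W.~Su and Y.~Yu, ``Partial convergence of heterogeneous Hegselmann-Krause opinion dynamics,'' arXiv:1603.08099, 2016.

\end{thebibliography}

\end{document}
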